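# Likelihood-based Inference in Graphical Models with Too Few Importance Samples: Divergence along an Elastic Net Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood gradients of pairwise graphical models are intractable. Chen, Bhadra and Chakraborty (2026) estimate them by importance sampling from the independence model that retains only the diagonal of the current parameter. We ask what their algorithm computes when the number $N$ of importance samples is fixed and too small. For any finite-state model, we show that the interaction parameters diverge almost surely, linearly in the cumulative step size, whenever $\log N$ is below the penalized log-likelihood gain per observation over independence. The direction of divergence is itself a statistical estimator. Outside $O(\log N)$ nodes, it is close to the soft-thresholded sample covariance. At a finer scale, undersampling adds a ridge penalty to the likelihood. For Ising models on bounded-degree graphs with $p$ nodes, under nondegeneracy conditions and with $\log^2p\le\log N\le cp$, the direction agrees to relative error $O(p^{-1/4})$ with the elastic net estimator whose Kullback–Leibler divergence from its own independence model equals $\log N$. We also give an example in which a fixed proposal converges with two samples while the moving proposal needs $\exp(c\sqrt p)$, and we show that a restricted Boltzmann machine trained to convergence in this way gains at most $\log N$ nats over independence.

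## 1 Introduction

The Ising model and the Boltzmann machines built from it have normalizing constants that cannot be computed, so maximum likelihood relies on simulated gradients. Building on Geyer (1991), Chen, Bhadra and Chakraborty (2026), henceforth CBC, simulate them without Markov chains. At the current parameter $\theta$, they draw $N$ samples from the independence model $\phi=\mathrm{diag}(\theta)$, reweight them, and take a proximal gradient step. They justify $N=O(p)$ for graphs with $O(\log p)$ edges, and their convergence theorems let $N$ grow with the iterations. Yet the algorithm is run far outside this regime. Their largest simulations have about 2,200 edges, and it still selects useful graphs.

Existing theory does not say what is being computed there. Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the sample size needed for one fixed target and proposal. Analyses of biased stochastic gradients control the limit when the bias is small or vanishing and the iterates are stable (Atchadé et al., 2017; Tadić and Doucet, 2017). Agoritsas et al. (2023) describe training with an inexact sampler at or near a fixed point. It is known that a Monte Carlo likelihood can lack a maximizer (Geyer and Thompson, 1992) and that importance sampling bias can harm training (Bengio and Senécal, 2008; Olmin et al., 2024). To our knowledge, the output of the undersampled algorithm has not been identified.

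This article identifies it. The iterates escape to infinity, and their velocity approximates an elastic net estimator (Zou and Hastie, 2005), although the algorithm contains no ridge penalty. The Monte Carlo sample size selects the ridge parameter. Small values of $N$ give covariance thresholding, which is Hebb's rule with a threshold, and the full likelihood lies at the other end of the path.

Three earlier ideas are closest to our arguments. Normalized gradient iterates for an unbounded convex function converge to a minimum-norm residual (Pazy, 1971; Hirai and Sakabe, 2024; Sakabe, 2026). The best of exponentially many draws resembles an exponential tilt at divergence $\log N$ (Derrida, 1981; Yang et al., 2024). Elastic net likelihoods are dual to relaxed maximum entropy problems (Dudík et al., 2007). These results concern a fixed objective or a fixed sampling distribution. Here the biased estimates determine the next proposal, and the recursion has no evident objective function. Our main tool is an inequality showing that this feedback cannot increase the average information in the weighted samples beyond $\log N$.

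Section 2 sets up the algorithm and the elastic net path. Section 3 gives the information inequality and the divergence theorem. Sections 4 and 5 treat fully and partially observed models, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Pairwise models and the independence model algorithm

Let $\mathcal X=\prod_{j=1}^p\mathcal X_j$, where each $\mathcal X_j\subset\mathbb R$ is finite with at least two points. Let $E$ be the set of candidate edges, which may consist of all pairs. Put $T(x)=(x_jx_k)_{jk\in E}$ and $S(x)=(x,T(x))$. For a positive product measure $\nu$ and $\theta=(h,J)$, define
$$p_\theta(x)=z(\theta)^{-1}\nu(x)\exp\{\langle h,x\rangle+\langle J,T(x)\rangle\},\qquad \mathrm{diag}(\theta)=(h,0).$$
This includes the Ising and truncated Poisson graphical models. We write $\mu[f]$ for the expectation of $f$ under $\mu$, $\mu[X]$ for the mean vector, $D$ for Kullback–Leibler divergence, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{osc}f=\max f-\min f$.

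The data are fixed and arbitrary. Let $\bar x$ and $\bar T$ be their averages of $x$ and $T(x)$, and let $\ell(\theta)$ be the log-likelihood per observation. At step $t$, the algorithm draws $Y_1,\dots,Y_N$ independently from $r_t=p_{(h_t,0)}$ and forms
$$\hat\pi_t=\sum_{i=1}^Nw_i\delta_{Y_i},\qquad w_i=\frac{\exp\langle J_t,T(Y_i)\rangle}{\sum_k\exp\langle J_t,T(Y_k)\rangle}.$$
With $\mathrm{soft}_\lambda$ denoting coordinatewise soft-thresholding at $\lambda\ge0$, the update is
$$h_{t+1}=h_t+\gamma_t(\bar x-\hat\pi_t[X]),\qquad J_{t+1}=\mathrm{soft}_{\gamma_t\lambda}\{J_t+\gamma_t(\bar T-\hat\pi_t[T])\}.\tag{1}$$
Up to scaling conventions, this is the algorithm in Section 4 of CBC with the diagonal unpenalized. Remark 3.2 addresses a penalized diagonal.

Unless stated otherwise, $N\ge2$ is fixed and the starting point is arbitrary. The steps are deterministic and positive, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Define
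$$\Gamma_t=\sum_{s<t}\gamma_s,\qquad v_t=J_t/\Gamma_t,\qquad \mathrm{Av}_t(a_s)=\Gamma_t^{-1}\sum_{s<t}\gamma_sa_s.$$
We call $v_t$ the *velocity*. It has the same support, signs and ranking of edges as $J_t$.

### 2.2 The elastic net path

For $\rho\ge0$, let
$$\hat\theta_\rho=(\hat h_\rho,\hat J_\rho)=\arg\max_\theta\Big\{\ell(\theta)-\lambda\|J\|_1-\frac\rho2\|J\|^2\Big\},\qquad \hat p_\rho=p_{\hat\theta_\rho},\qquad u_\rho=\rho\hat J_\rho.$$
The intended output of (1) is $\hat\theta_0$, which we assume exists. It does if $\lambda>0$ and no variable is constant in the data. The objective at $\rho=0$ is then strictly concave with compact superlevel sets, so the whole path exists and is unique and continuous. Its optimality conditions are
$$\hat p_\rho[X]=\bar x,\qquad \bar T-\hat p_\rho[T]=u_\rho+\hat c_\rho,\qquad \|\hat c_\rho\|_\infty\le\lambda,\qquad \langle\hat c_\rho,\hat J_\rho\rangle=\lambda\|\hat J_\rho\|_1.\tag{2}$$
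In particular, $u_\rho=\mathrm{soft}_\lambda(\bar T-\hat p_\rho[T])$.

Let $\bar p=p_{(\bar h,0)}$ be the independence model with mean $\bar x$. As $\rho\to\infty$, we have $\hat p_\rho\to\bar p$ and
$$u_\rho\to u_\infty:=\mathrm{soft}_\lambda(\hat\Sigma),\qquad \hat\Sigma_{jk}=\bar T_{jk}-\bar x_j\bar x_k.$$
Finally, set $\kappa_\rho=D(\hat p_\rho\|\bar p)$. By (2),
$$\kappa_0=\ell(\hat\theta_0)-\lambda\|\hat J_0\|_1-\ell(\bar h,0)$$
is the penalized gain over independence. For binary variables, it is the total correlation of the fitted model.

## 3 An Information Budget for the Moving Independence Model

Let $\pi_t$ be the conditional expectation of $\hat\pi_t$ given the past. No weight exceeds one, so $\pi_t\le Nr_t$ and $D(\pi_t\|r_t)\le\log N$. This alone does not limit the dependence that the algorithm can fit, because a time average of moving product distributions can be arbitrarily dependent. The next result shows that the update of $h_t$ cannot exploit this.

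Put $V_t=D(\bar p\|r_t)$, which is available in closed form during a run. Since $\hat p_\rho$ has mean $\bar x$, we have $D(\hat p_\rho\|r_t)=\kappa_\rho+V_t$.

**Proposition 1.** *Almost surely,*
$$\limsup_{t\to\infty}\mathrm{Av}_t\big(D(\pi_s\|\bar p)+V_s\big)\le\log N,\tag{3}$$
*and, simultaneously for all $\rho\ge0$,*
$$\limsup_{t\to\infty}\big\{\kappa_\rho+\mathrm{Av}_t(V_s)+\langle\hat J_\rho,u_\rho-v_t\rangle\big\}\le\log N.\tag{4}$$

Thus displacing the proposal from $\bar p$ uses up part of the budget. Taking $\rho=0$ gives a criterion for divergence.

**Theorem 2.** *(a) Almost surely, $\liminf_t\langle\hat J_0,v_t\rangle\ge\kappa_0-\log N$. Hence $\|J_t\|$ grows linearly in $\Gamma_t$ whenever $\log N<\kappa_0$.*

*(b) For any deterministic sample sizes $N_0,N_1,\dots$ and every $t$,*
$$\mathbb E\langle\hat J_0,J_t-J_0\rangle\ge\sum_{s<t}\gamma_s(\kappa_0-\log N_s)-\frac12\|h_0-\hat h_0\|^2-\frac12\operatorname{diam}(\mathcal X)^2\sum_{s<t}\gamma_s^2.$$

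Both results are proved in Section S.2. They require no sparsity, concentration or correct specification. Part (b) also covers increasing schedules. With $N_t\approx t^k$, the first sum keeps growing for about $e^{\kappa_0/k}$ iterations.

**Remark 3.1.** Divergence can be certified before the algorithm is run. For binary data and $\lambda=0$, the gain of a forest model is the sum of the empirical mutual informations on its edges (Chow and Liu, 1968). If this sum exceeds $\log N$ for some forest in $E$, the iterates diverge almost surely.

**Remark 3.2.** Proposition 1 and Theorems 2 and 3 use only that the weights are nonnegative and sum to one. They therefore also hold for truncated, tempered or smoothed weights. If the diagonal is penalized, Theorem 2 holds with $\kappa_0=\min_hD(\hat p_0\|p_{(h,0)})$, and Theorem 3 holds with $\hat\Sigma=\bar T-\bar p[T]$, where $\bar p$ is the penalized independence fit. The modification is given in Section S.2.

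## 4 Applications to Fully Observed Models

### 4.1 Small samples: covariance thresholding

We first describe the velocity for arbitrary data and candidate edges. Let $B=\max_{e\in E}\operatorname{osc}T_e$, which equals one on $\{0,1\}^p$.

**Theorem 3.** *Almost surely, for every matching $M\subset E$,*
$$\limsup_{t\to\infty}\sum_{e\in M}\big(v_{t,e}-\mathrm{soft}_\lambda(\hat\Sigma_e)\big)^2\le\frac{B^2}2\log N.$$
*Consequently, for each $\eta>0$ and all large $t$, there is a set of at most $B^2\eta^{-2}\log N$ nodes such that $|v_{t,e}-\mathrm{soft}_\lambda(\hat\Sigma_e)|\le\eta$ for every $e\in E$ avoiding that set.*

The proof is in Section S.3. When $N$ is polynomial in $p$, the algorithm can thus distinguish conditional from marginal dependence, at a fixed resolution, only around $O(\log p)$ nodes. For example, let the empirical distribution be a product of $p/3$ identical three-node Ising chains with nonzero couplings. Take $\lambda=0$ and let $E$ contain all pairs. The maximum likelihood coefficient between the ends of each chain is zero. Under (1), all but $O(\log N)$ of these coefficients have order $\Gamma_t$.

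### 4.2 Larger samples: an implicit ridge penalty

Our main result identifies the correction to covariance thresholding. We state it for the Ising model in the coding used by CBC.

**Theorem 4.** *Let $\mathcal X=\{0,1\}^p$ and let $E$ have maximum degree at most $\Delta$. Suppose that $\bar x\in[\alpha,1-\alpha]^p$ and $\|\mathrm{soft}_\lambda(\hat\Sigma)\|^2\ge\alpha p$ for some $\alpha>0$. There are positive constants $c,C,\rho_0$, depending only on $(\Delta,\alpha)$, with the following property. If $p\ge C$ and $\log^2p\le\log N\le cp$, then the equation*
$$D\big(p_{\hat\theta_\rho}\,\big\|\,p_{\mathrm{diag}(\hat\theta_\rho)}\big)=\log N\tag{5}$$
*has a solution $\rho\ge\rho_0$. Every such solution satisfies $\rho\asymp(p/\log N)^{1/2}$ and, almost surely,*
$$\limsup_{t\to\infty}\Big\|\frac{J_t}{\rho\,\Gamma_t}-\hat J_\rho\Big\|\le Cp^{-1/4}\|\hat J_\rho\|.$$

See Section S.5 for the proof. Equation (5) is the sample size rule of Chatterjee and Diaconis (2018) with the unknown reversed. Given $N$, the algorithm finds the point on the elastic net path for which $N$ samples are just enough. The theorem holds from every starting point, and the data may be strongly dependent. Its squared error for $v_t$ is $O(\sqrt p)$, which improves on the $O(\log N)$ of Theorem 3 once $\log N\gg\sqrt p$.

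To reach dense graphs and the rest of the path, we need a measure of the fluctuations of the log-weights. Let $\mathcal F$ be the span of the constants and the coordinates of $S$. For positive distributions $q,r$, define
$$\delta(q)=\frac13\min_{f\in\mathcal F\text{ nonconstant}}\frac{q[(f-q[f])_+]}{\operatorname{osc}f}>0,$$
$$\omega(q,r)=\inf_{\epsilon>0}\Big\{D_{1+\epsilon}(q\|r)-D(q\|r)+\Big(2+\frac1\epsilon\Big)\log\frac1{\delta(q)}\Big\},$$
where $D_{1+\epsilon}(q\|r)=\epsilon^{-1}\log q[(q/r)^\epsilon]$ is the Rényi divergence.

**Proposition 5.** *If $\log N>D(q\|r)+\omega(q,r)$ and $Y_1,\dots,Y_N$ are independent draws from $r$, then*
$$\mathbb E\max_{i\le N}f(Y_i)>q[f]\quad\text{for every nonconstant }f\in\mathcal F.\tag{6}$$
*If the variables are binary and all node-conditional probabilities of $q$ are at least $\alpha$, then $\delta(q)\ge\alpha^2/(24p^2)$.*

**Remark 4.1.** Consider the binary case with fixed $\alpha$. Suppose that $\log(q/r)$ has variance at most $\sigma^2$ under each distribution proportional to $q^{1+s}r^{-s}$, for $s$ in a fixed interval $[0,s_0]$. Taylor's theorem gives $D_{1+\epsilon}-D\le\epsilon\sigma^2/2$ for $\epsilon\le s_0$, so $\omega=O(\sigma\sqrt{\log p}+\log p)$. When $\sigma^2=O(p)$, this margin is $O(\sqrt{p\log p})$, which is negligible beside divergences of order $p$.

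**Theorem 6.** *For any model of Section 2, the following holds almost surely. For every $\rho>0$ such that $\log N>\kappa_\rho+V_t+\omega(\hat p_\rho,r_t)$ for all large $t$,*
$$\limsup_{t\to\infty}\|v_t-\rho\hat J_\rho\|^2\le2\rho\Big(\log N-\kappa_\rho-\liminf_{t\to\infty}V_t\Big).$$

The error is controlled by the part of the budget that $\hat\theta_\rho$ leaves unused. For zero-field Ising models, the dependence on the trajectory disappears.

**Corollary 7.** *Let $\mathcal X=\{-1,1\}^p$, let $\nu$ be uniform, and suppose $\bar x=0$, as holds after symmetrizing the data. Let $E$ be arbitrary and put $\omega_\rho=\omega(\hat p_\rho,\bar p)$. Almost surely, $h_t\to0$ and the following hold.*

*(a) If $\log N>\kappa_0+\omega_0$, then $J_t$ has a finite limit.*

*(b) If $\rho>0$ and $\log N>\kappa_\rho+\omega_\rho$, then $\limsup_t\|v_t-\rho\hat J_\rho\|^2\le2\rho(\log N-\kappa_\rho)$.*

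The last three results are proved in Section S.6. Suppose $\omega_\rho<w$ along the path. Then the algorithm diverges for $\log N<\kappa_0$ and converges for $\log N\ge\kappa_0+w$, so the constant in Theorem 2 is sharp when $w=o(\kappa_0)$. For every $N$ with $w<\log N<\kappa_0$, continuity supplies a $\rho$ with $\kappa_\rho=\log N-w$. The rescaled iterates $J_t/(\rho\Gamma_t)$ then recover $\hat J_\rho$ with asymptotic squared error at most $2w/\rho$.

### 4.3 Moving versus fixed proposals

CBC favor a moving proposal because a fixed one can give infinite variance in Gaussian models. That difficulty does not arise on finite state spaces. Define the *anchored* algorithm as (1) with all draws taken from $\bar p$ and weights proportional to $p_{\theta_t}/\bar p$. Its cost per step is the same.

**Theorem 8.** *(a) For any model of Section 2, the anchored algorithm converges almost surely if $\log N>\kappa_0+\omega(\hat p_0,\bar p)$.*

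*(b) Let $d\ge64$ be a perfect square, let $E$ be the star on $d+1$ nodes, and take $\mathcal X=\{0,1\}^{d+1}$ and $\lambda=0$. There is a data set for which the anchored algorithm converges almost surely for every $N\ge2$, whereas algorithm (1) converges with probability zero whenever $N<e^{\sqrt d/10}/101$.*

The proof is in Section S.7. By Theorem 2 and part (a), moving the proposal can lower the logarithmic sample size needed for convergence by at most the margin $\omega$, up to rounding. By part (b), it can raise the sample size from two to $\exp(c\sqrt p)$. The finite limits here and in Corollary 7 maximize an expected Monte Carlo penalized likelihood and need not equal $\hat\theta_0$.

## 5 Applications to Partially Observed Models

Suppose now that some binary coordinates are hidden. Let $Q_\theta$ draw the visible coordinates from the data and the hidden ones from their conditional distribution under $p_\theta$. For restricted Boltzmann machines, $Q_\theta[S]$ is explicit, and Section 5 of CBC uses the update
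$$\theta_{t+1}=\theta_t+\gamma_t\big(Q_{\theta_t}[S]-\hat\pi_t[S]\big).\tag{7}$$
Let $\ell$ now denote the marginal log-likelihood per observation, and $\ell_{\rm ind}$ its supremum over independence models. Let $I(\theta)$ be the mutual information between the visible and hidden coordinates under $Q_\theta$.

**Theorem 9.** *For any architecture, the iterates (7) satisfy, almost surely,*
$$\limsup_{t\to\infty}\Big\{\mathrm{Av}_t\big(\ell(\theta_s)-\ell_{\rm ind}+I(\theta_s)\big)-\frac{\|J_t\|^2}{2\Gamma_t}\Big\}\le\log N.$$
*In particular, if $\theta_t\to\theta_\infty$, then $\ell(\theta_\infty)-\ell_{\rm ind}+I(\theta_\infty)\le\log N$.*

The proof is in Section S.8. With $N=10^4$, the improvement in fit and the information in the learned representation total less than $9.3$ nats at convergence, however many hidden units are used.

**Remark 5.1.** In a full Boltzmann machine, the visible biases and visible–visible interactions obey (1), with weights that also depend on the hidden draws. By Remark 3.2, Theorems 2 and 3 apply to this block, however $Q_\theta$ is approximated. Hidden units therefore cannot prevent its divergence.

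## 6 Conclusions and Future Works

The Monte Carlo sample size in the independence model algorithm acts as a regularization parameter. Below $e^{\kappa_0}$ the iterates diverge, and in the settings of Theorem 4 and Corollary 7 their direction follows the elastic net path from covariance thresholding toward the penalized maximum likelihood estimator. Two questions remain open. First, outside these settings we have not shown that $V_t$ settles down, and Theorem 6 is sharp only when its oscillation is small. Second, our proofs use bounded sufficient statistics, so they do not cover Gaussian or untruncated Poisson models.

## References

Agoritsas, E., Catania, G., Decelle, A. and Seoane, B. (2023). Explaining the effects of non-convergent MCMC in the training of energy-based models. *ICML*.

Atchadé, Y., Fort, G. and Moulines, E. (2017). On perturbed proximal gradient algorithms. *JMLR* 18.

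Bengio, Y. and Senécal, J.-S. (2008). Adaptive importance sampling to accelerate training of a neural probabilistic language model. *IEEE Trans. Neural Networks* 19.

Block, A. and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Chen, Y., Bhadra, A. and Chakraborty, A. (2026). Likelihood-based inference in fully and partially observed exponential family graphical models with intractable normalizing constants. *JMLR* 27. arXiv:2404.17763.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.

Dudík, M., Phillips, S. and Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR* 8.

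Geyer, C. (1991). Markov chain Monte Carlo maximum likelihood. *Proc. 23rd Symposium on the Interface*.

Geyer, C. and Thompson, E. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *JRSS B* 54.

Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746.

Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103.

Olmin, A., Lindqvist, J., Svensson, L. and Lindsten, F. (2024). On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688.

Pazy, A. (1971). Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* 9.

Sakabe, K. (2026). Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618.

Tadić, V. and Doucet, A. (2017). Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27.

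Yang, J. Q., Salamatian, S., Sun, Z., Suresh, A. T. and Beirami, A. (2024). Asymptotics of language model alignment. *ISIT*.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *JRSS B* 67.

# Supplementary Material: Proofs

## S.1 Auxiliary facts

Since $\log(p_\theta/p_{\theta'})$ is affine in $S$, every distribution $\mu$ satisfies
$$D(\mu\|p_{\theta'})=D(\mu\|p_\theta)+D(p_\theta\|p_{\theta'})+\langle\theta-\theta',\mu[S]-p_\theta[S]\rangle.\tag{S.1}$$

Let $\zeta_t=\hat\pi_t[S]-\pi_t[S]$, a bounded martingale difference. If $a_t$ is bounded and determined by the past, then $\sum\gamma_t\langle a_t,\zeta_t\rangle$ is an $L^2$-bounded martingale and converges almost surely. The ratios $\|\theta_t\|/\Gamma_{t+1}$ are bounded by a deterministic constant. Kronecker's lemma therefore gives
$$\mathrm{Av}_t\big(\langle h_s,(\hat\pi_s-\pi_s)[X]\rangle\big)\to0,\qquad \mathrm{Av}_t\big(\langle J_s,(\hat\pi_s-\pi_s)[T]\rangle\big)\to0,\qquad \mathrm{Av}_t(\zeta_s)\to0.\tag{S.2}$$

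For $a>0$, let $R_a(y)=(a^2+\|y\|^2)^{1/2}$. Concavity of the square root gives
$$R_a(y+z)\le R_a(y)+\frac{\langle y,z\rangle}{R_a(y)}+\frac{\|z\|^2}{2a}.$$
Suppose $y_t$ is determined by the past and $\|y_{t+1}\|\le\|y_t+\gamma_t(k-\hat\pi_t[f])\|$, where $k$ is a constant vector and $f$ is a subvector of $S$. It follows that
$$R_a(y_{t+1})\le R_a(y_t)+\gamma_t\frac{\langle y_t,k-\pi_t[f]\rangle}{R_a(y_t)}+\xi_t,\qquad \sum_t\xi_t\text{ converges a.s.}\tag{S.3}$$
Here $\xi_t$ is the sum of an $O(\gamma_t^2)$ term and a martingale increment that does not involve $k$.

**Lemma S.1.** *In the setting of (S.3), suppose that almost surely, for each $\epsilon>0$, there is $\eta>0$ such that $\langle y_t,k-\pi_t[f]\rangle\le-\eta\|y_t\|$ for all large $t$ with $\|y_t\|\ge\epsilon$. Then $y_t\to0$ almost surely.*

*Proof.* Take $a=1$. Outside the $\epsilon$-ball, the drift in (S.3) is eventually at most a negative constant times $\gamma_t$. Since $\sum\gamma_t=\infty$, the ball is visited infinitely often. If $s\le t$ is the latest visit and $s$ is large, then
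$$R_1(y_t)\le\sqrt{1+\epsilon^2}+O(\gamma_s)+\Big|\sum_{s\le i<t}\xi_i\Big|.$$
Hence $\limsup\|y_t\|\le\epsilon$. ∎

Finally, exchangeability of the draws in (1) gives
$$\pi_t(x)=r_t(x)\,g_t(\langle J_t,T(x)\rangle),\qquad g_t(y)=N\,\mathbb E\frac{e^y}{e^y+\sum_{i\ge2}e^{\langle J_t,T(Y_i)\rangle}},\tag{S.4}$$
with the expectation conditional on the past. In particular, $g_t(y+z)\le\max(1,e^z)\,g_t(y)$.

## S.2 Proofs of Proposition 1 and Theorem 2

For any $h^*$, expanding $\|h_{s+1}-h^*\|^2$ and summing gives
$$\sum_{s<t}\gamma_s\langle h_s-h^*,\hat\pi_s[X]-\bar x\rangle\le\frac12\|h_0-h^*\|^2+\frac12\operatorname{diam}(\mathcal X)^2\sum_{s<t}\gamma_s^2.\tag{S.5}$$
Let $p^*=p_{(h^*,J^*)}$ have mean $\bar x$. Apply (S.1) with $\mu=\pi_s$, $\theta=(h^*,J^*)$ and $\theta'=(h_s,0)$. Since $D(\pi_s\|r_s)\le\log N$,
$$D(\pi_s\|p^*)+D(p^*\|r_s)+\langle J^*,\pi_s[T]-p^*[T]\rangle\le\log N+\langle h_s-h^*,\pi_s[X]-\bar x\rangle.\tag{S.6}$$
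By (S.2) and (S.5), the average of the last term has nonpositive limit superior, outside a null set independent of $h^*$. Taking $p^*=\bar p$ proves (3).

Next write $J_{s+1}=J_s+\gamma_s(\bar T-\hat\pi_s[T]-c_s)$, where $\|c_s\|_\infty\le\lambda$. By (2), $\langle\hat J_\rho,\hat c_\rho-c_s\rangle\ge0$, so
$$\langle\hat J_\rho,J_{s+1}-J_s\rangle\ge\gamma_s\langle\hat J_\rho,u_\rho+\hat p_\rho[T]-\hat\pi_s[T]\rangle.\tag{S.7}$$
Summing and using (S.2) gives
$$\mathrm{Av}_t\big(\langle\hat J_\rho,\pi_s[T]-\hat p_\rho[T]\rangle\big)\ge\langle\hat J_\rho,u_\rho-v_t\rangle-o(1).$$
Now (S.6) with $p^*=\hat p_\rho$ proves (4), and $\rho=0$ gives Theorem 2(a).

For Theorem 2(b), set $\rho=0$. Inequality (S.6) implies
$$\langle\hat J_0,\hat p_0[T]-\pi_s[T]\rangle\ge\kappa_0-\log N_s-\langle h_s-\hat h_0,\pi_s[X]-\bar x\rangle.$$
Combine this with the expectations of (S.5) and (S.7). ∎

If the diagonal is penalized, take $p^*$ to be the corresponding penalized fit. Then $h^*=\mathrm{soft}_{\gamma_s\lambda}\{h^*+\gamma_s(\bar x-p^*[X])\}$. Soft-thresholding is nonexpansive, so (S.5) and (S.6) hold with $p^*[X]$ in place of $\bar x$. This gives the extension in Remark 3.2.

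## S.3 Proof of Theorem 3

Checking each coordinate shows that $\Gamma_{t+1}u_\infty=\mathrm{soft}_{\gamma_t\lambda}(\Gamma_tu_\infty+\gamma_t\hat\Sigma)$. Since $\hat\Sigma=\bar T-\bar p[T]$, the scalar $y_t=J_{t,e}-\Gamma_tu_{\infty,e}$ satisfies
$$|y_{t+1}|\le|y_t+\gamma_t(\bar p[T_e]-\hat\pi_t[T_e])|.$$
By (S.3),
$$|v_{t,e}-u_{\infty,e}|\le\mathrm{Av}_t\big(|\bar p[T_e]-\pi_s[T_e]|\big)+o(1).$$
Let $\pi_{s,e}$ and $\bar p_e$ be the marginals on the endpoints of $e$. Pinsker's inequality and superadditivity of divergence from a product measure give
$$\sum_{e\in M}|\bar p[T_e]-\pi_s[T_e]|^2\le\frac{B^2}2\sum_{e\in M}D(\pi_{s,e}\|\bar p_e)\le\frac{B^2}2D(\pi_s\|\bar p).$$
Jensen's inequality and (3) prove the first claim.

There are finitely many matchings, and their sizes are integers. Hence, for large $t$, every matching of edges with error above $\eta$ has at most $B^2\log N/(2\eta^2)$ edges. The endpoints of a maximal such matching form the exceptional set. ∎

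## S.4 An upper bound on the speed

For a proposal $r$, write $M_r(J)=\mathbb E\max_{i\le N}\langle J,T(Y_i)\rangle$, with $Y_i$ independent draws from $r$.

**Lemma S.2.** *Almost surely, the following holds for all $\rho\ge0$, all $A\ge0$ and all sequences of distributions $q_t$. If $M_{r_t}(J_t)\ge\langle J_t,q_t[T]\rangle-A\|J_t\|$ for all large $t$, then*
$$\|v_t\|\le\mathrm{Av}_t\big(\|u_\rho+\hat p_\rho[T]-q_s[T]\|\big)+A+o(1).$$

*Proof.* For weights $w_i\propto e^{H_i}$,
$$\sum_iw_iH_i=\log\sum_ie^{H_i}+\sum_iw_i\log w_i\ge\max_iH_i-\log N.$$
Thus $\langle J_t,q_t[T]-\pi_t[T]\rangle\le A\|J_t\|+\log N$ for large $t$.

Since $\mathrm{soft}_{\gamma_t\lambda}(\gamma_t\hat c_\rho)=0$, nonexpansiveness shows that (S.3) applies with $y_t=J_t$, $f=T$ and $k=\bar T-\hat c_\rho=u_\rho+\hat p_\rho[T]$. Its drift is eventually at most
$$\gamma_t\big\{\|u_\rho+\hat p_\rho[T]-q_t[T]\|+A+a^{-1}\log N\big\}.$$
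Sum, divide by $\Gamma_t$, and let $a\to\infty$ through the integers. The martingales involved do not depend on $\rho$, $A$ or $q_t$. ∎

## S.5 Proof of Theorem 4

For every possible proposal, we construct a comparison distribution for Lemma S.2. The construction makes the dependence of the speed bound on the proposal cancel against that in (4). Below, $c$ and $C$ depend only on $(\Delta,\alpha)$ and may change between lines. We choose a small constant $c_1$ first, then take $\rho_0$ large, and finally take $p$ large.

**Step 1: derivative bounds.** Let $r_m$ be the product Bernoulli distribution with mean $m$. Put
$$\Lambda(m,K)=\log r_m[e^{\langle K,T\rangle}],\qquad q_{m,K}=r_m\,e^{\langle K,T\rangle-\Lambda(m,K)}.$$
Then
$$q_{m,K}[T]=\nabla_K\Lambda,\qquad q_{m,K}[X_j]=m_j+m_j(1-m_j)\,\partial_{m_j}\Lambda.\tag{S.8}$$
Expanding $\prod_e\{1+(e^{K_e}-1)T_e\}$ expresses $e^\Lambda$ as a polymer partition function. The polymers are connected edge sets $F$, compatible when their vertex sets $V(F)$ are disjoint. Their weights are $\prod_{e\in F}(e^{K_e}-1)\prod_{j\in V(F)}m_j$.

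We use the theorem of Kotecký and Preiss (1986) in the following form. Suppose the complex weights are bounded in modulus by $\bar w(F)$, and $\sum_{F:j\in V(F)}\bar w(F)e^{2|V(F)|}\le1$ for every $j$. Then the logarithm of the partition function is $\sum_U\psi_U$, where $\psi_U$ is a power series in the weights of polymers inside the vertex set $U$, and $\sum_{U\ni j}e^{|U|}\sup|\psi_U|\le1$.

At most $\Delta^{2k}$ polymers with $k$ edges contain a given vertex. The hypothesis therefore holds on the complex polydisc $|m_j|\le2$, $|K_e|\le2\epsilon_0$, for some $\epsilon_0(\Delta)>0$. Each $\psi_U$ depends on at most $(1+\Delta)|U|$ variables. For $m\in[0,1]^p$ and $\|K\|_\infty\le\epsilon_0$, Cauchy's estimates give
$$\sum_{y'}|\partial_y\partial_{y'}\Lambda|+\sum_{y',y''}|\partial_y\partial_{y'}\partial_{y''}\Lambda|\le C\tag{S.9}$$
for every coordinate $y$ of $(m,K)$, where the sums run over all coordinates. In particular, $\nabla\Lambda$ is $C$-Lipschitz in both the Euclidean and supremum norms. Since $\Lambda(m,0)=0$, we also have
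$$\|\nabla_m\Lambda\|_\infty+\|\nabla_m^2\Lambda\|_{\rm op}\le C\|K\|_\infty.\tag{S.10}$$

**Step 2: the elastic net path.** Fix $\rho\ge\rho_0$. Write $\epsilon=1/\rho$, $J=\hat J_\rho$, $u=u_\rho$ and $\hat p_\rho=q_{m^*,J}$. By (2), $\|J\|_\infty\le\epsilon$. Equations (S.8)–(S.10) give $\|m^*-\bar x\|_\infty\le C\epsilon$, and then $\|u-u_\infty\|_\infty\le C\epsilon$. Therefore
$$\alpha p/2\le\|u\|^2\le\Delta p.\tag{S.11}$$
For $b\in[0,2]$, define
$$G(m,b)=D(q_{m,bJ}\|r_m)=\int_0^bs\,\sigma^2(m,s)\,ds,\qquad \sigma^2(m,s)=J^\top\nabla_K^2\Lambda(m,sJ)J.$$
By (S.9), $\sigma^2\le C\epsilon^2p$, $|\partial_{m_j}\sigma^2|\le C\epsilon^2$ and $|\partial_s\sigma^2|\le C\epsilon^3p$. Expanding $\langle J,T\rangle$ in the centered monomials, which are orthogonal under $\bar p$, gives $\sigma^2(\bar x,0)\ge\alpha^2(1-\alpha)^2\|J\|^2$. Thus, for small $c_1$ and $\epsilon$,
$$\sigma^2(m,s)\asymp\epsilon^2p\qquad\text{whenever }\|m-m^*\|\le c_1\sqrt p,\ s\in[0,2].\tag{S.12}$$
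The left side of (5) is $G(m^*,1)\asymp p/\rho^2$. Continuity of the path proves that a solution exists, and every solution has the stated order. Fix one, and put $L=\log N\asymp\epsilon^2p$.

**Step 3: comparison distributions.** Let $\eta=\|m-m^*\|$. If $\eta>c_1\sqrt p$, define $q^m=r_m$. Otherwise $|G(m,1)-L|\le C\epsilon^2\sqrt p\,\eta$. By (S.12), with $c_1$ small, there is $b\in[1/2,3/2]$ such that
$$G(m,b)=L,\qquad |b-1|\le C\eta/\sqrt p.\tag{S.13}$$
In this case define $q^m=q_{m,bJ}$. We claim that
$$M_{r_m}(a)\ge\langle a,q^m[T]\rangle-C\qquad\text{for every unit vector }a.\tag{S.14}$$

This is immediate when $q^m=r_m$. In the other case, let $b'=b-C_1L^{-1/2}$ and $q'=q_{m,b'J}$, with $C_1$ a large constant. Since $L\ge\log^2p$, we have $b'\ge1/4$ for large $p$. Under $q'$, the variable $\log(q'/r_m)$ has mean at most $L-cC_1\sqrt L$ and variance at most $CL$. The variable $\langle a,T\rangle$ has variance at most $C$, and $\|q'[T]-q^m[T]\|\le CC_1$.

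Fix $C_1$ large enough. By Chebyshev's inequality, with $q'$-probability at least $1/2$,
$$\langle a,T\rangle\ge\langle a,q^m[T]\rangle-C\qquad\text{and}\qquad q'/r_m\le Ne^{-\sqrt L}.$$
This event has $r_m$-probability at least $e^{\sqrt L}/(2N)\ge p/(2N)$. All $N$ draws miss it with probability at most $e^{-p/2}$. Since $\operatorname{osc}\langle a,T\rangle\le\sqrt{\Delta p}$, (S.14) follows.

**Step 4: the effect of moving the proposal.** Put $d_m=\hat p_\rho[T]-q^m[T]$. We claim that, for every $m\in(0,1)^p$,
$$\langle J,d_m\rangle+\frac\epsilon2\|d_m\|^2\le D(\hat p_\rho\|r_m)-L.\tag{S.15}$$

Suppose $\eta>c_1\sqrt p$. The left side is at most $C\epsilon p$, and $L\le C\epsilon^2p$. By superadditivity and Pinsker's inequality, $D(\hat p_\rho\|r_m)\ge2\|\bar x-m\|^2\ge c_1^2p/2$. So (S.15) holds for small $\epsilon$.

Suppose $\eta\le c_1\sqrt p$. Identity (S.1) and $G(m,b)=L$ give
$$D(\hat p_\rho\|r_m)-L=D(\hat p_\rho\|q^m)+b\langle J,d_m\rangle.$$
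By (S.13), $|b-1|\,\|J\|\le C\epsilon\eta$, and so $\|d_m\|\le C\eta$. Hence
$$(1-b)\langle J,d_m\rangle+\frac\epsilon2\|d_m\|^2\le C\epsilon\eta^2.$$
It remains to show that $D(\hat p_\rho\|q^m)\ge\eta^2/8$.

For $\|K\|_\infty\le2\epsilon$, equations (S.8)–(S.10) show that $q_{m,K}[X]-m$ is $C\epsilon$-Lipschitz in $m$ and $C$-Lipschitz in $K$. Since $q_{m^*,J}[X]=\bar x$, it follows that $\|q^m[X]-\bar x\|\ge\eta/2$.

Tilting $q^m$ by a linear function changes only its Bernoulli parameter. The covariance of $X$ under any such tilt is the Jacobian of its mean with respect to $h$, which has operator norm at most $(1+C\epsilon)/4\le1$. Consequently,
$$\log q^m\big[e^{\langle z,X-q^m[X]\rangle}\big]\le\|z\|^2/2\qquad\text{for all }z.$$
The variational formula for divergence yields $D(\hat p_\rho\|q^m)\ge\|\bar x-q^m[X]\|^2/2\ge\eta^2/8$. This proves (S.15).

**Step 5: conclusion.** Let $m_t=r_t[X]$ and $W_t=\mathrm{Av}_t(D(\hat p_\rho\|r_s))-L$. By (S.14), Lemma S.2 applies with $q_t=q^{m_t}$ and $A=C$. Using $\|u+d_m\|\le C\sqrt p$, Jensen's inequality and (S.15), we obtain
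$$\|v_t\|^2\le\mathrm{Av}_t\big(\|u+d_{m_s}\|^2\big)+C\sqrt p+o(1)\le\|u\|^2+2\rho W_t+C\sqrt p+o(1).$$
On the other hand, (4) gives $\langle u,v_t\rangle\ge\|u\|^2+\rho W_t-o(1)$. The terms in $W_t$ cancel when we expand the square, leaving
$$\|v_t-u\|^2\le C\sqrt p+o(1).$$
Together with (S.11), this proves the theorem. ∎

## S.6 Proofs of Proposition 5, Theorem 6 and Corollary 7

**Proposition 5.** Write $\delta=\delta(q)\le1/3$, and normalize $q[f]=0$ and $\operatorname{osc}f=1$. Since $3\delta\le q[f_+]\le\delta+q(f\ge\delta)$, we have $q(f\ge\delta)\ge2\delta$.

By hypothesis, there is $\epsilon>0$ for which $N\ge e^K\delta^{-2}$, where $K=D_{1+\epsilon}(q\|r)+\epsilon^{-1}\log(1/\delta)$. Markov's inequality gives $q(q/r>e^K)\le\delta$, so $r(f\ge\delta)\ge\delta e^{-K}$. All draws miss $\{f\ge\delta\}$ with probability $\tau\le e^{-1/\delta}\le\delta/e$. Therefore
$$\mathbb E\max_if(Y_i)\ge\delta(1-\tau)-\tau>0.$$

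For the bound on $\delta(q)$, let $x^j$ and $x^{jk}$ denote $x$ with the indicated coordinates flipped. If $y$ differs from $x$ on a set $U$ of size $d$, then every quadratic $f$ satisfies
$$f(y)=\sum_{\{j,k\}\subset U}f(x^{jk})-(d-2)\sum_{j\in U}f(x^j)+\tfrac12(d-1)(d-2)f(x).$$
Thus, for $p\ge2$ and every $x$,
$$\max|f|\le\sum_{j<k}|f(x^{jk})|+p\sum_j|f(x^j)|+\tfrac12p^2|f(x)|.$$
Each flip changes $q$ by a factor of at most $1/\alpha$. Averaging over $x\sim q$ gives $\max|f|\le2p^2\alpha^{-2}q[|f|]$. Since $q[f]=0$, this implies $\operatorname{osc}f\le8p^2\alpha^{-2}q[f_+]$. ∎

**Theorem 6.** By Proposition 5, Lemma S.2 applies with $q_t=\hat p_\rho$ and $A=0$. Hence $\limsup\|v_t\|\le\|u_\rho\|$. Apply (4) to the last term in
$$\|v_t-u_\rho\|^2=\|v_t\|^2-\|u_\rho\|^2+2\rho\langle\hat J_\rho,u_\rho-v_t\rangle.\qquad∎$$

**Corollary 7.** Since $T(-x)=T(x)$, (S.4) gives $\pi_t(x)/\pi_t(-x)=e^{2\langle h_t,x\rangle}$. A mode $x^*$ of $r_t$ satisfies $\langle h_t,x^*\rangle=\|h_t\|_1$ and $\pi_t(x^*)\ge r_t(x^*)^N\ge2^{-pN}$. Therefore
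$$\langle h_t,\pi_t[X]\rangle=\pi_t\big[\langle h_t,X\rangle\tanh\langle h_t,X\rangle\big]\ge2^{-pN}\|h_t\|_1\tanh\|h_t\|_1.$$
Lemma S.1 gives $h_t\to0$, so $r_t\to\bar p$ and $V_t\to0$. The function $\omega(\hat p_\rho,\cdot)$ is an infimum of continuous functions and hence upper semicontinuous. Part (b) now follows from Theorem 6.

For part (a), take $Y_i$ independent from $\bar p$ and define
$$F(J)=\mathbb E\log\sum_ie^{\langle J,T(Y_i)\rangle}-\langle J,\bar T\rangle.$$
Its Hessian is an expected weighted sample covariance, which is positive definite because $N\ge2$. By (2),
$$F(J)+\lambda\|J\|_1\ge M_{\bar p}(J)-\langle J,\hat p_0[T]\rangle.$$
The right side is continuous, positively homogeneous, and positive for $J\ne0$ by (6). Hence the left side has a minimizer $J^*$. It satisfies $J^*=\mathrm{soft}_{\gamma\lambda}(J^*-\gamma\nabla F(J^*))$ for every $\gamma>0$.

Thus (S.3) applies with $y_t=J_t-J^*$, $f=T$ and $k=\bar T+\nabla F(J^*)$. Since $r_t^{\otimes N}\to\bar p^{\otimes N}$ in total variation and the weighted averages are bounded,
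$$k-\pi_t[T]=\nabla F(J^*)-\nabla F(J_t)+o(1).$$
For $y\ne0$, the function $\langle y,\nabla F(J^*+y)-\nabla F(J^*)\rangle/\|y\|$ is positive, continuous and nondecreasing along rays. It is therefore bounded away from zero outside every ball about the origin. Lemma S.1 gives $J_t\to J^*$. ∎

## S.7 Proof of Theorem 8

**Part (a).** Repeat the proof of Corollary 7(a) with $S$ in place of $T$, with $\theta-(\bar h,0)$ in place of $J$, and with no penalty on the first block. The proposal is exactly $\bar p$, so there is no $o(1)$ term. The anchored algorithm thus converges whenever (6) holds for $q=\hat p_0$ and $r=\bar p$. Proposition 5 completes the proof.

**Part (b).** Label the hub $0$ and put $\tau=1/(10\sqrt d)$. Let $\mu$ give the hub mean $0.01$. Given the hub, let the leaves be independent Bernoulli variables with mean $1/2+\tau X_0$. All probabilities are rational, so $\mu$ is the empirical distribution of a data set. It belongs to the model, so $\hat p_0=\mu$.

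*The anchored algorithm.* We verify (6). Write a nonconstant $f\in\mathcal F$ with $\bar p[f]=0$ as
$$f(x)=c(x_0)+\sum_{j=1}^da_j(x_0)(x_j-\bar x_j).$$
Then $\mu[f]\le\tau\,\bar p[\|a\|_1]\le0.1\,\bar p[\|a\|]$.

Fix $x_0$ and put $Z=\sum_ja_j(x_0)(X_j-X_j')$, where $X,X'$ are independent with distribution $\bar p$. Each $X_j-X_j'$ is symmetric, with second and fourth moments equal to $2\bar x_j(1-\bar x_j)>0.49$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}\ge0.404\,\|a(x_0)\|.$$
By the triangle inequality, $\bar p[|f|]\ge0.202\,\bar p[\|a\|]$. For $N\ge2$, Jensen's inequality now gives
$$\mathbb E\max_if(Y_i)\ge\tfrac12\mathbb E|f(Y_1)-f(Y_2)|\ge\tfrac12\bar p[|f|]>\mu[f].$$
The last inequality is also strict when $a\equiv0$, because then $\mu[f]=0$.

*The moving proposal.* Suppose (1) converges with positive probability. By (S.2) and continuity, there is then a finite parameter $(h,J)$ whose distribution $\pi$ in (S.4) satisfies $\pi[S]=\mu[S]$. Thus $\pi(X_0=1)=0.01$, and each leaf has conditional mean $1/2+\tau X_0$ under $\pi$.

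On $\{X_0=0\}$ the importance weight is constant, so the leaves have their proposal distribution. They are therefore fair coins under the proposal. On $\{X_0=1\}$, (S.4) bounds the conditional odds of leaf $j$, given the other leaves, by $\max(1,e^{J_{0j}})$. Hence $J_{0j}\ge\operatorname{logit}(1/2+\tau)\ge4\tau$ for every $j$.

Let $m$ be the proposal mean of the hub. The density of $\pi(\cdot\mid X_0=1)$ relative to the uniform distribution on the leaves is at most $100Nm$. Superadditivity and Pinsker's inequality give $\log(100Nm)\ge2d\tau^2=0.02$. Thus $Nm\ge0.0102$.

Call a draw *good* if its hub and at least $d/4$ of its leaves equal one. By Hoeffding's inequality, a draw is good with probability at least $m(1-e^{-d/8})\ge0.999\,m$. Some draw is therefore good with probability at least $1-e^{-0.999\times0.0102}\ge0.0101$.

A good draw has unnormalized weight at least $e^{\tau d}=e^{\sqrt d/10}$, while every draw with $X_0=0$ has weight one. Consequently,
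$$0.01=\pi(X_0=1)\ge0.0101\big(1-Ne^{-\sqrt d/10}\big),$$
which forces $N\ge e^{\sqrt d/10}/101$. ∎

## S.8 Proof of Theorem 9

Let $Z_t=\log(p_{\theta_t}/r_t)$, which differs from $\langle J_t,T\rangle$ by a constant. Then
$$\pi_t[Z_t]=D(\pi_t\|r_t)-D(\pi_t\|p_{\theta_t})\le\log N.$$
Split $Z_t$ into its visible marginal and hidden conditional parts. With $x^{(1)},\dots,x^{(n)}$ denoting the observed visible vectors,
$$Q_{\theta_t}[Z_t]=\ell(\theta_t)-\ell(h_t,0)+\frac1n\sum_{i=1}^nD\big(p_{\theta_t}(\cdot\mid x^{(i)})\,\big\|\,r_{t,\rm hid}\big).$$
The hidden marginal $r_{t,\rm hid}$ does not depend on $i$, so the final average is at least $I(\theta_t)$. Therefore
$$\langle J_t,Q_{\theta_t}[T]-\pi_t[T]\rangle\ge\ell(\theta_t)-\ell_{\rm ind}+I(\theta_t)-\log N.$$
By (7),
$$\tfrac12\|J_{t+1}\|^2-\tfrac12\|J_t\|^2\ge\gamma_t\langle J_t,Q_{\theta_t}[T]-\hat\pi_t[T]\rangle.$$
The increments of (7) are $O(\gamma_t)$, so (S.2) still applies. Summing and dividing by $\Gamma_t$ proves the first claim. The second follows from continuity of $\ell$ and $I$. ∎
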